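# Exact Coordination with Channel Feedback and Time-Invariant Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical coordination, a sequence of codes approaches a target distribution of the source $U$, the channel input $X$, the channel output $Y$ and the decoder output $V$. We ask when one time-invariant code, with unbounded memory and decoding delay, has a stationary regime with exactly this distribution. The alphabets are finite, the source is i.i.d., the channel is memoryless with feedback, and $Y$ is not constant. For strictly causal and for causal encoding, a positive information constraint suffices. On the boundary, where the constraint vanishes, we find two new conditions for strictly causal encoding. If $(Y,V)$ determines $X$, the target is attained if and only if an excess functional information is zero. If $(U,V)$ is independent of $(X,Y)$, the finite nonzero likelihood ratios of the target must lie in the multiplicative group generated by those of the channel. When $0<I(X;Y)<H(U)$, this arithmetic condition is also sufficient for test channels that are sufficiently diluted with clean and erased symbols. Without feedback, no boundary target of the first kind with $I(X;Y)>0$ is attained over a channel whose zero-error capacity is zero.

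## I. Introduction

Channel feedback enlarges the set of distributions that an encoder and a decoder can coordinate. In the framework of empirical coordination [2], [3], [4], Le Treust [1] showed that a strictly causal encoder with feedback achieves a target if
$$\Delta=I(X;Y)-I(U;V|X,Y)$$
is positive, and does not if $\Delta$ is negative. Block codes only have to approximate the target, so the case $\Delta=0$, $I(X;Y)>0$ follows by closure. This leaves a question. Can two agents who apply the same rule at every stage produce the target itself? The question matters most when $\Delta=0$, because the optimal distortion or utility lies there whenever the information constraint is binding.

Later work added messages, channel states and noisy feedback [5], [6], and studied finite blocklengths [7], always allowing an approximation. Exact results are known for reproducing a source. Gray, Ornstein and Dobrushin [8] and Kieffer [9] constructed zero-error stationary codes for sources with entropy strictly below capacity. For a noiseless channel, equality is covered by the isomorphism theorems of Ornstein [10] and del Junco [11]. For lossy reproduction, Gastpar, Rimoldi and Vetterli [12] determined when single-letter codes are optimal. Mao, Gray and Linder [13] observed that no stationary source code attains the Gaussian distortion-rate function at a positive rate.

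In this article, we show that every target with $\Delta>0$ is attained exactly, and that the boundary splits into attained and unattained points. When the decoder reports the channel input, we characterize the attained points by the excess functional information of Li and El Gamal [14]. This one-shot quantity disappears from asymptotic rates, yet it decides whether a code with infinite memory exists. When the channel input stays hidden, further targets are attained by using the channel noise as the noise of the test channel. We identify the likelihood ratios that can arise in this way. Finally, feedback can be necessary for exact coordination even when it does not change the information constraint.

Sec. II gives the model and Sec. III the main results. Sec. IV compares them with coding without feedback, and Sec. V treats binary examples. Sec. VI concludes. The proofs are in Appendices A, B and C.

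## II. System model

The source is i.i.d. with law $\mathcal P_{\mathsf u}$, and the channel $\mathcal T(y|x)$ is memoryless. All alphabets are finite and logarithms are in base 2. Given a target $\mathcal Q(u,x,y,v)$, we delete the letters of $\mathcal U,\mathcal X,\mathcal Y$ that have probability zero. **We assume throughout that $H(Y)>0$.**

We write $Y_{<i}=(Y_j)_{j<i}$ and $\mathbf Y=(Y_j)_{j\in\mathbb Z}$. Entropy rates are denoted by $\bar H$, and Markov chains by $A-B-C$.

**Definition II.1.** A *time-invariant code with feedback* is a pair of measurable functions $(f,g)$, applied at every time $i\in\mathbb Z$:
$$X_i=f\big((U_{i+j},Y_{i+j})_{j<0}\big),\qquad V_i=g\big((Y_{i+j})_{j\in\mathbb Z}\big).\tag{1}$$
This encoder is strictly causal. A causal encoder also has $U_i$ as an argument. A *regime* of the code is a stationary ergodic process that satisfies (1) almost surely, in which $U_i$ has law $\mathcal P_{\mathsf u}$ given $(U_{<i},Y_{<i})$, and $Y_i$ has law $\mathcal T(\cdot|X_i)$ given $(U_{\le i},Y_{<i})$.

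**Definition II.2.** The distribution $\mathcal Q$ is *exactly achievable* if some time-invariant code has a regime with $(U_0,X_0,Y_0,V_0)\sim\mathcal Q$.

The empirical distribution then converges to $\mathcal Q$ almost surely. The code is deterministic and has no external clock or common randomness. We do not bound its memory or its decoding delay. Nor do we require that the regime be unique, or be reached from an arbitrary initial state.

**Definition II.3** (after [14]). The *conditional excess functional information* of a triple $(U,A,V)$ is
$$\Psi(U\to V|A)=\min I(U;Z|A,V),$$
where $Z$ is a random map from $\mathcal U$ to $\mathcal V$ such that $V=Z(U)$ and $Z-A-U$.

For any such $Z$, the chain rule gives
$$H(V|A,Z)=I(U;V|A)+I(U;Z|A,V).\tag{2}$$
The left side is linear in the law of $Z$ given $A$, so $\Psi$ is computed by a linear program. By drawing an independent map for each value of $A$, we may replace $Z$ by a finite variable independent of $(U,A)$. Then $V$ is a function of $(U,A,Z)$, and $H(V|A,Z)$ is unchanged. The strong functional representation lemma [14, eq. (2)] states that
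$$\Psi(U\to V|A)\le\log\big(I(U;V|A)+1\big)+4.\tag{3}$$

The condition $\Psi=0$ says that $\mathcal Q(\cdot|a,v)$ is the law $\mathcal Q(\cdot|a)$ conditioned on the set $Z^{-1}(v)$. In other words, $V$ reveals the cell of a random partition that contains $U$, and nothing more. This holds when $V$ is a function of $(U,A)$, or a randomly erased copy of $U$. It fails when $I(U;V|A)>0$ and all the laws $\mathcal Q(\cdot|a,v)$ have full support.

## III. Characterization of exactly achievable distributions

We first consider strictly causal encoding, and write $\Psi=\Psi(U\to V|X,Y)$.

**Theorem III.1 (Strictly causal encoding with feedback).**

1) If $\mathcal Q$ is exactly achievable, then $\Delta\ge0$ and
$$\mathcal Q=\mathcal P_{\mathsf u}(u)\otimes\mathcal Q(x)\otimes\mathcal T(y|x)\otimes\mathcal Q(v|u,x,y).\tag{4}$$

2) A distribution of the form (4) is exactly achievable if
$$\Delta>0\qquad\text{or}\qquad\Delta=\Psi=0.\tag{5}$$

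3) Condition (5) is also necessary in each of the following cases:

- (a) $X$ is a function of $(Y,V)$;
- (b) $\mathcal T$ is an erasure channel and $U-(Y,V)-X$.

Replacing $V$ by $(X,V)$ does not change $\Delta$, so every target in [1] has a version that satisfies (a). The theorem also settles all targets over noiseless channels, and all targets in which $V$ is a function of $(U,X,Y)$.

Outside cases (a) and (b), a boundary target with $\Psi>0$ can be attained. Let $\Gamma$ be the multiplicative group generated by the ratios $\mathcal T(y|x')/\mathcal T(y|x)$ in which both terms are positive.

Suppose that $0<I(X;Y)<H(U)$. Let $\mathcal R(v|u)$ be a test channel with output alphabet $\mathcal V_{\mathcal R}$ and mutual information $I_{\mathcal R}$. Its *dilution* $\mathcal Q_\eta$ is the target in which $(U,V)$ is independent of $(X,Y)$ and
$$V=\begin{cases}\text{the output of }\mathcal R&\text{with probability }\eta,\\ U&\text{with probability }a,\\ \mathsf e&\text{with probability }1-\eta-a,\end{cases}\qquad a=\frac{I(X;Y)-\eta I_{\mathcal R}}{H(U)}.$$
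The three output alphabets are disjoint. This target is defined for small $\eta>0$, and it has $\Delta=0$.

**Theorem III.2 (Arithmetic condition for strictly causal encoding).**

1) Let $\mathcal Q$ be exactly achievable, with $\Delta=0$ and $U-(Y,V)-X$. Then, whenever both terms are positive,
$$\frac{\mathcal Q(v|u',y)}{\mathcal Q(v|u,y)}\in\Gamma.\tag{6}$$

2) Let $0<I(X;Y)<H(U)$. If all finite nonzero ratios $\mathcal R(v|u')/\mathcal R(v|u)$ belong to $\Gamma$, then $\mathcal Q_\eta$ is exactly achievable for all sufficiently small $\eta>0$. Otherwise, it is not exactly achievable for any $\eta>0$.

For causal encoding, let $\mathbb Q$ be the set of laws of $(U,W,X,Y,V)$ with marginal $\mathcal Q$ such that $W$ is a random map from $\mathcal U$ to $\mathcal X$ independent of $U$, $X=W(U)$, and $Y-X-(U,W)$. Put
$$\Delta_{\mathsf c}=\max_{\mathbb Q}\big(I(W;Y)-I(U;V|W,Y)\big).$$
This equals the causal information constraint of [1]. Indeed, absorbing the randomness of $X$ into the auxiliary variable of [1] does not decrease the expression. It then equals $I(X;Y)-I(U;W,Y,V)$, so keeping only the induced map does not decrease it either.

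**Theorem III.3 (Causal encoding with feedback).**

1) If $\mathcal Q$ is exactly achievable, then $\mathcal Q=\mathcal P_{\mathsf u}(u)\otimes\mathcal Q(x|u)\otimes\mathcal T(y|x)\otimes\mathcal Q(v|u,x,y)$ and $\Delta_{\mathsf c}\ge0$.

2) A distribution of this form is exactly achievable if $\Delta_{\mathsf c}>0$, or if $\Delta_{\mathsf c}=0$ and some maximizer has $\Psi(U\to V|W,Y)=0$.

3) If $V$ is a function of $(U,X,Y)$, a distribution of this form is exactly achievable if and only if $\Delta_{\mathsf c}\ge0$.

The achievability statements are proved in Appendices A and B, and the converses in Appendix C.

## IV. Feedback improves exact coordination

Without feedback, the information constraint for strictly causal encoding is that of Cuff and Schieler [4]:
$$\Delta_0=\max\big(I(X;Y)-I(U;W_2|X)\big).$$
The maximum is over auxiliary variables with $Y-X-(U,W_2)$ and $V-(X,Y,W_2)-U$. As shown in [1], $\Delta_0\le\Delta$, with equality when $V-(U,X)-Y$. For such targets, block codes gain nothing from feedback. Time-invariant codes can gain.

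**Theorem IV.1 (Strictly causal encoding without feedback).** Suppose that any two channel inputs have a common possible output. Let $X$ be a function of $(Y,V)$, with $I(X;Y)>0$. If $\mathcal Q$ is exactly achievable with a strictly causal encoder that ignores the feedback, then $\Delta_0>0$.

The proof is in Appendix C. The hypothesis on the channel says that its zero-error capacity is zero. Over these channels, every boundary target attained in case (a) with $I(X;Y)>0$ requires feedback.

## V. Example: binary source and channel

Let $\mathcal T$ be binary symmetric with crossover probability $\varepsilon\in(0,1/2)$. Put $\lambda=(1-\varepsilon)/\varepsilon$, so that $\Gamma=\lambda^{\mathbb Z}$. Encoding is strictly causal. In the first four examples, $U$ and $X$ are uniform.

**Erasures.** Let $V'$ be $U$ erased with probability $H_b(\varepsilon)$, independently of $(X,Y)$, and let $V=(X,V')$. Then $\Delta=\Delta_0=\Psi=0$. This target is exactly achievable with feedback, and not without it.

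**Errors.** Let $V'$ be $U$ flipped with probability $\varepsilon$, independently of $(X,Y)$. The target $V=V'$ is attained by the uncoded scheme $X_i=U_{i-1}$, $V_i=Y_{i+1}$. The target $V=(X,V')$ has the same constraint $\Delta=0$, but it is not exactly achievable, since it satisfies (a) and $\Psi>0$.

**Diluted errors.** Let $\mathcal R$ flip $U$ with probability $\alpha\in(0,1/2)$. For fixed $\alpha$ and small $\eta$, the target $\mathcal Q_\eta$ is exactly achievable if and only if $(1-\alpha)/\alpha$ is an integer power of $\lambda$. For $\varepsilon=0.1$, the possible values are
$$\alpha=\tfrac1{10},\ \tfrac1{82},\ \tfrac1{730},\ \dots$$

**The example of [1].** Its eight-letter target is exactly achievable whenever its constraint is positive. At the threshold ($\alpha^\star\simeq0.281$ for $\varepsilon=0.1$), the version with output $(X,V)$ is not exactly achievable.

**Lossy transmission.** Let $U$ be Bernoulli with parameter $p<1/2$, and suppose that $H_b(p)>C=1-H_b(\varepsilon)$. Shannon's optimal Hamming distortion $D\in(0,p)$ solves $H_b(p)-H_b(D)=C$. If a regime attains it, then
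$$C\ge I(X;Y)\ge I(U;X,Y,V)\ge I(U;V)\ge H_b(p)-H_b(D)=C.$$
Hence $\Delta=0$, $U-V-(X,Y)$, and $U$ is $V$ flipped with probability $D$. By (6), both $(1-p)/p$ and $(1-D)/D$ are positive integer powers of $\sqrt\lambda$. For fixed exponents, the equation $H_b(p)-H_b(D)=C$ is analytic in $\varepsilon$ and fails as $\varepsilon\to0$. Therefore the optimal distortion is attained for at most countably many of these pairs $(p,\varepsilon)$.

## VI. Conclusion

Time-invariant codes with feedback attain every target whose information constraint is positive. For strictly causal encoding, boundary targets that report the channel input are attained precisely when $\Psi=0$, and sufficiently diluted test channels precisely when their likelihood ratios lie in $\Gamma$. We have not classified all boundary targets. In particular, the example of [1] remains open at its threshold when $X$ is not appended to $V$, as does the general causal boundary.

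## Appendix

We use the following standard facts about stationary processes on finite alphabets [19].

- Stationary laws form a compact metrizable space in the weak topology, and the ergodic ones form a $G_\delta$ subset.
- Entropy rates and conditional entropies such as $H(S_0|\mathbf Y)$ are upper semicontinuous, being infima of continuous functions.
- Pinsker's formula holds: $\bar H(U,Y)=\bar H(Y)+H(U_0|U_{<0},\mathbf Y)$.

We also use *stationary concatenation*. Take a stationary ergodic sequence of words of integrable length $\ell$. Bias the word at the origin by its length, and place time 0 uniformly in it. The resulting process is stationary and ergodic, and
$$\mathbb P(\text{event at time }0)=\frac1{\mathbb E\ell}\sum_{j\ge1}\mathbb P(\ell\ge j,\ \text{event at position }j).\tag{7}$$
Below, the event $\{\ell\ge j\}$ is always determined before position $j$. Concatenation therefore preserves the transition laws of the source and the channel.

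### A. A coding proposition that allows equality

**Proposition A.1.** Let $(W,U,Y)$ have law $\mathcal Q(w)K(u,y|w)$ on finite alphabets, and let $S$ be a function of $(W,U,Y)$. Suppose that $H(Y)>0$ and
$$H(S|W,Y)\le I(W;Y).\tag{8}$$
Then there is a stationary ergodic process $(W_i,U_i,Y_i)$ such that:

- (i) $W_0\sim\mathcal Q_{\mathsf w}$, and $(U_0,Y_0)$ has law $K(\cdot|W_0)$ given $(W_{\le0},U_{<0},Y_{<0})$;
- (ii) $W_0$ is a function of $(U_{<0},Y_{<0})$;
- (iii) $(W_0,S_0)$ is a function of $\mathbf Y$;
- (iv) every finite word over the support of $Y$ has positive probability.

The proof uses the category method of Burton and Rothstein, as presented in [15]. The idea of sending in each round what the decoder missed in the previous one is due to Ahlswede [16]; see also [17]. Keeping the input independent of past outputs is the principle of posterior matching [18].

*Proof.* Put $H_0=H(S,Y|W)$, so that (8) reads $H_0\le H(Y)$. We also write $K$ for the laws of $(S,Y)$ and of $Y$ given $W$. Let (i′) be property (i) with $S$ in place of $U$. Under (i′),
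$$\bar H(W,S,Y)=H_0+H(W_0|W_{<0},S_{<0},Y_{<0}).\tag{9}$$
We first construct an ergodic process $(W,S,Y)$ that satisfies (i′), (iii), (iv) and $\bar H(W,S,Y)=H_0$. The source $U$ is restored in Step 6.

If $I(W;Y)=0$, then $S$ is a function of $(W,Y)$. Take $\mathbf Y$ i.i.d., and let $W_0$ be a function of $Y_{<0}$ with law $\mathcal Q_{\mathsf w}$. This is possible because the law of $Y_{<0}$ has no atoms. In Steps 1–5 we assume $I(W;Y)>0$.

*Step 1: The category argument.* Let $\mathcal M$ be the set of stationary laws of $(W,S,Y)$ that satisfy (i′) and $\bar H(Y)\ge H_0$. Property (i′) consists of linear equations in cylinder probabilities, so $\mathcal M$ is compact. It contains the i.i.d. law.

Let $\mathcal O_k$ consist of the laws in $\mathcal M$ that give positive probability to every output word of length $k$ and satisfy
$$\bar H(W,S,Y)<H_0+1/k,\qquad H(W_0,S_0|\mathbf Y)<1/k.$$
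This set is open in $\mathcal M$. We show that its ergodic elements are dense in $\mathcal M$. Baire's theorem then gives an ergodic law in $\bigcap_k\mathcal O_k$, which has the required properties.

Fix $\mu\in\mathcal M$ and a block length $n$. In Steps 2–5, a parameter $L$ tends to infinity while $n$ stays fixed.

*Step 2: Balancing the entropies.* By (i′), the law of $n$ consecutive symbols under $\mu$ is produced by choosing each $W_i$ at random given the earlier symbols. Make all these random choices in advance. This gives a random strategy $F$, with law $\rho$ on a finite set $\mathcal F$, that determines $W_i$ from the earlier $(S,Y)$ in the block.

For any law $\rho'$ of $F$, put
$$\gamma(\rho')=H(Y^n)-H(S^n,Y^n|F)=H(F)-H(F,S^n|Y^n).$$
The term $H(S^n,Y^n|F)$ is linear in $\rho'$ and equals $nH_0$ at $\rho$. Since $H(Y^n)\ge n\bar H(Y)$ under $\mu$, we have $\gamma(\rho)\ge0$.

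There are laws $\rho_1,\dots,\rho_L$ with average $\rho$ such that
$$0\le\sum_{t=1}^L\gamma(\rho_t)\le|\mathcal F|\log|\mathcal F|.\tag{10}$$
To see this, partition $[0,1]$ into intervals whose lengths are the probabilities of $\rho$. Let $\rho_t$ be the law of the label of a uniform point of $[(t-1)/L,t/L]$. All but at most $|\mathcal F|$ of these laws are point masses. Since $\gamma\le H(F)$, the upper bound holds. If the sum is negative, move all the $\rho_t$ linearly towards $\rho$, at the same rate, until the sum is zero.

*Step 3: The main phase.* A *round* consists of $L$ blocks whose strategies have law $\rho_1\otimes\dots\otimes\rho_L$. Write $(\mathsf F,\mathsf S,\mathsf Y)$ for its strategies and outputs, and put $h=H(\mathsf F)$. By (10), $H(\mathsf F,\mathsf S|\mathsf Y)=h-O(1)$.

The strategies $\mathsf F'$ of the next round are chosen using two partitions of $[0,1]$ into intervals. The first has the lengths $\mathbb P(\mathsf f,\mathsf s|\mathsf Y)$, and the second has the lengths $\mathbb P(\mathsf f)$. Pick a uniform point in the interval of the realized pair $(\mathsf F,\mathsf S)$, and let $\mathsf F'$ be its label in the second partition. Given $\mathsf Y$, the point is uniform on $[0,1]$. So $\mathsf F'$ has the law of $\mathsf F$ and is independent of $\mathsf Y$.

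Each of $-\log\mathbb P(\mathsf F,\mathsf S|\mathsf Y)$ and $-\log\mathbb P(\mathsf F')$ is a sum of $L$ independent terms, whose variances are bounded in terms of $n$ and the alphabet sizes. By Chebyshev's inequality, both lie within $L^{2/3}$ of $h$ with probability $1-o(1)$. On this event, comparing interval lengths leaves at most $2^{2L^{2/3}}+2$ values of $\mathsf F'$ for each value of $(\mathsf F,\mathsf S,\mathsf Y)$. Hence
$$H(\mathsf F'|\mathsf F,\mathsf S,\mathsf Y)\le1+\log\big(2^{2L^{2/3}}+2\big)+o(1)\,L\log|\mathcal F|=o(L).\tag{11}$$

Run $L$ rounds, for a total of $N=nL^2$ symbols. By induction, each round is independent of the channel outputs of all earlier rounds. So (10) gives the first inequality below. The chain rule and (11) give the second, since the first round's strategies have entropy $O(L)$:
$$H(Y^N)\ge NH_0,\qquad H(W^N,S^N,Y^N)\le NH_0+o(N).\tag{12}$$
For $M=(W^N,S^N)$, it follows that $d:=H(M|Y^N)=o(N)$.

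*Step 4: Removing the remaining uncertainty.* Append $m=\lceil\sqrt{N(d+1)}\rceil$ symbols. Note that $m=o(N)$, $m\to\infty$ and $d/m\to0$. Fix $w^*$ with $q=\mathcal Q(w^*)>0$ and $K(y|w^*)\ne\mathcal Q(y)$ for some $y$.

At each step, let $\pi$ be the posterior law of $M$ given the channel outputs so far, and put $e=1-\max\pi$. A uniformly random set $B$ of values of $M$ satisfies
$$\mathbb E\big[\pi(B)(1-\pi(B))\big]=\tfrac14\Big(1-\sum\pi^2\Big)\ge e/4.$$
Choose a set $B$, as a function of those outputs, for which $b=\pi(B)$ satisfies $b(1-b)\ge e/4$. Draw the next $W$ with probabilities
$$\mathcal Q(w)\Big[1+\big(\mathbf 1\{M\in B\}-b\big)\big(\mathbf 1\{w=w^*\}-q\big)\Big].$$
Given the past channel outputs, $W$ has law $\mathcal Q_{\mathsf w}$, $Y$ has law $\mathcal Q_{\mathsf y}$, and
$$\mathbb P(M\in B,Y=y)-b\,\mathcal Q(y)=b(1-b)\,q\,\big(K(y|w^*)-\mathcal Q(y)\big).$$
By Pinsker's inequality, this output carries at least $ce^2$ bits about $M$, where $c>0$ depends only on $\mathcal Q_{\mathsf w}$ and $K$.

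The mean of $e$ is the optimal error probability for $M$, so it does not increase with time. Let $\bar e$ be its final value. Summing over the $m$ steps and using Jensen's inequality gives $cm\bar e^{\,2}\le d$. Thus $\bar e\to0$.

*Step 5: Synchronization.* Fix $y^*$ with $0<\mathcal Q(y^*)<1$. Append an idle phase with i.i.d. inputs of law $\mathcal Q_{\mathsf w}$, which ends at its first output $y^*$. The three phases form a *frame* of length $\ell$, with $\mathbb E\ell=N+o(N)$. Let $\nu$ be the stationary concatenation of independent frames. It is ergodic.

A frame can end only with $y^*$. After $N+m$ consecutive outputs different from $y^*$, the process is therefore idle, and the next $y^*$ ends the frame. All later frames can then be located. Such runs occur infinitely often in the past, so the position within the frame is a function of $Y_{<0}$.

By (7) and $\frac1L\sum_t\rho_t=\rho$, the law $\nu$ satisfies (i′). After the main phase, each output has law $\mathcal Q_{\mathsf y}$ given the earlier ones. So (12) gives
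$$\bar H(Y)=\frac{H(Y^N)+(\mathbb E\ell-N)H(Y)}{\mathbb E\ell}\ge H_0,$$
and $\nu\in\mathcal M$. In the same way, $\bar H(W,S,Y)\le H_0+o(1)$.

The pair $(W_0,S_0)$ can be guessed from $\mathbf Y$ with error probability at most $\bar e+o(1)$. By Fano's inequality, $H(W_0,S_0|\mathbf Y)\to0$. The outputs in Step 4 are i.i.d., so all words of length at most $m$ have positive probability. Hence $\nu\in\mathcal O_k$ for large $L$.

Finally, a window of length $j$ lies inside one block, except with probability at most $j/n+o(1)$. Given this event it has its law under $\mu$, because the $\rho_t$ average to $\rho$. Taking $n$ and then $L$ large proves density.

*Step 6: Restoring the source.* Take the ergodic process $(W,S,Y)$ now constructed. Draw the $U_i$ conditionally independently, with laws $\mathcal Q(u|W_i,S_i,Y_i)$. Adjoining the output of a memoryless channel preserves ergodicity, and (i′) becomes (i).

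It remains to prove (ii). Let $\mathcal G_i=\sigma(W_{\le i},U_{<i},Y_{<i})$. By (9), $W_0$ is determined by the past of the joint process. Thus $\bar H(U,Y)\le\bar H(W,U,Y)=H(U,Y|W)$, and
$$I(\mathcal G_i;U_i,Y_i|U_{<i},Y_{<i})=\bar H(U,Y)-H(U,Y|W)\le0.$$
Since $W_0$ is $\mathcal G_i$-measurable for $i\ge0$, the chain rule shows that $W_0$ is independent of $(U_{\ge0},Y_{\ge0})$ given $(U_{<0},Y_{<0})$. By (iii),
$$H(W_0|U_{<0},Y_{<0})=H(W_0|\mathbf U,\mathbf Y)=0.\qquad\blacksquare$$

### B. Achievability proofs of Theorems III.1–III.3

We apply Proposition A.1 to groups of symbols. Using two possible lengths allows the groups to be located without a clock.

Fix $y^*\in\mathcal Y$ and $n\ge1$. An *episode* uses a finite random variable $\bar W$, independent of the source, and an encoder of length $n+1$ that may depend on $\bar W$. It is stopped at time $\tau=n$ if $Y_1=y^*$, and at time $\tau=n+1$ otherwise. Its output $V^\tau$ is a function of $(\bar W,U^\tau,Y^\tau)$.

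**Lemma B.1.** Suppose that $Y_1,\dots,Y_{n+1}$ are i.i.d. with law $\mathcal Q_{\mathsf y}$, that the average (7) of the laws of $(U_j,X_j,Y_j,V_j)$ is $\mathcal Q$, and that
$$H(V^\tau|\bar W,Y^\tau)\le I(\bar W;Y^\tau).\tag{13}$$
Then $\mathcal Q$ is exactly achievable, with the same type of encoder (strictly causal or causal) as the episode.

*Proof.* Apply Proposition A.1 to $(\bar W,U^\tau,Y^\tau)$ with $S=V^\tau$, and take the stationary concatenation. It has marginal $\mathcal Q$ and the correct source and channel laws. By (ii) and (iii), it is a regime of a time-invariant code, provided that the episode boundaries up to time 0 are functions of $Y_{<0}$.

A parser reading the outputs has finitely many states, namely the number of symbols left before the next episode. Any two states can be merged by some word. Indeed, suppose that two parsers expect episodes to start at times $s<t$. Until they have a common starting time, they inspect different symbols. We may therefore give the first one episodes of length $n+1$ and the second one episodes of length $n$. They meet after at most $t-s$ episodes each.

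Merging pairs repeatedly gives a word that sends all states to the same state. This word is a prefix of a concatenation of possible episodes. By (iv) and ergodicity, it occurs infinitely often in the past, and this locates the boundaries. $\blacksquare$

**Theorem III.1, part 2), and Theorem III.3, parts 2) and 3).** For causal encoding, take a maximizer $W$. For strictly causal encoding, let $W$ be the constant map with value $X$.

Suppose first that the constraint and $\Psi(U\to V|W,Y)$ are both zero. By (2), there is a finite $Z$ independent of $(U,W,Y)$ such that $V$ is a function of $(U,W,Y,Z)$ and
$$H(V|W,Z,Y)=I(U;V|W,Y)=I(W,Z;Y).$$
Proposition A.1, with input $(W,Z)$ and $S=V$, gives the code. This includes the sufficiency in Theorem III.3, part 3), when $\Delta_{\mathsf c}=0$.

Suppose now that the constraint is positive. Take $n+1$ independent copies of $(U,W,X,Y,V)$ and put $A=(W^{n+1},Y^\tau)$. Then
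$$I(U^\tau;V^\tau|A)=\mathbb E\tau\cdot I(U;V|W,Y).$$
Apply (2) and (3) to $(U^\tau,A,V^\tau)$, with $Z$ independent of $(U^\tau,A)$, and set $\bar W=(W^{n+1},Z)$. We obtain
$$H(V^\tau|\bar W,Y^\tau)\le(n+1)I(U;V|W,Y)+O(\log n),\qquad I(\bar W;Y^\tau)\ge nI(W;Y).$$
So (13) holds for large $n$. The last copy is independent of $\tau$, so the average law is $\mathcal Q$. Lemma B.1 applies. $\blacksquare$

**Theorem III.2, sufficiency in part 2).** A *query* about a source symbol $u$ draws a map $W:\mathcal U\to\mathcal X$ with i.i.d. values of law $\mathcal Q_{\mathsf x}$, sends $W(u)$, and records $(W,Y)$. Its input has law $\mathcal Q_{\mathsf x}$ for every $u$.

Consider a record in which $W$ equals $x'$ at $u$ and $x$ elsewhere, and the output is $y$. It multiplies the likelihood of $u$, relative to every other letter, by $\mathcal T(y|x')/\mathcal T(y|x)$. A constant map changes no ratio. By the hypothesis on $\mathcal R$, there is therefore a number $k$ such that each $v\in\mathcal V_{\mathcal R}$ has a record $t_v$ of $k$ independent queries with
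$$\mathbb P(t_v|u)=c_v\mathcal R(v|u)\quad\text{whenever }\mathcal R(v|u)>0,$$
for some constant $c_v>0$.

Fix $n\ge k+1$ with $1/n<I(X;Y)/H(U)$, and put $\kappa=\eta\,\mathbb E\tau$. Define an episode as follows.

- At times $2,\dots,k+1$, query $U_1$. At the other times, send independent inputs of law $\mathcal Q_{\mathsf x}$.
- Draw a label $v\in\mathcal V_{\mathcal R}$ with probability $\kappa/c_v$, and no label with the remaining probability. Set $V_1=v$ if the label is $v$, the record is $t_v$, and $\mathcal R(v|U_1)>0$. Otherwise set $V_1=U_1$.
- For $j\ge2$, use an independent flag to set $V_j=U_j$ with probability $a'=(a\,\mathbb E\tau-1+\kappa)/(\mathbb E\tau-1)$, and $V_j=\mathsf e$ otherwise.

For small $\eta$, we have $\sum_v\kappa/c_v\le1$ and $0<a'<1$. Let $\bar W$ collect the query maps, the other inputs, the label and the flags. The encoder is strictly causal, and the channel outputs are i.i.d.

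We have $\mathbb P(V_1=v|U_1=u)=\kappa\mathcal R(v|u)$ for $v\in\mathcal V_{\mathcal R}$. At each position, $(X_j,Y_j)$ has law $\mathcal Q_{\mathsf x}\otimes\mathcal T$ and is independent of $(U_j,V_j)$. By the choice of $\kappa$ and $a'$, the average law is $\mathcal Q_\eta$.

Given $(\bar W,Y^\tau,V^\tau)$, the source symbols are independent with laws $\mathcal Q_\eta(\cdot|V_j)$. This is clear for clean and erased symbols. If $V_1=v\in\mathcal V_{\mathcal R}$, the posterior of $U_1$ is proportional to $\mathcal P_{\mathsf u}(u)\mathcal R(v|u)$, as required. Hence
$$\begin{aligned}H(V^\tau,Y^\tau|\bar W)&=H(U^\tau,Y^\tau|\bar W)-H(U^\tau|\bar W,Y^\tau,V^\tau)\\&=\mathbb E\tau\,\big(H(U)+H(Y|X)-H(U|V)\big)\\&=\mathbb E\tau\,H(Y)=H(Y^\tau),\end{aligned}$$
where we used $I(U;V)=I(X;Y)$. So (13) holds with equality, and Lemma B.1 applies. $\blacksquare$

### C. Converse proofs

**Part 1) of Theorems III.1 and III.3.** The decompositions follow from Definition II.1. For a causal code, let $W_0$ be the map from $U_0$ to $X_0$ determined by $(U_{<0},Y_{<0})$. The resulting law belongs to $\mathbb Q$. For a strictly causal code, let $W_0=X_0$.

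In both cases $\bar H(U,Y)=H(U,Y|W)$, and $(W_0,Y_0,V_0)$ is a function of $(U_{<0},\mathbf Y)$. Pinsker's formula gives
$$\begin{aligned}I(W;Y)-I(U;V|W,Y)&=H(Y)-\bar H(U,Y)+H(U|W,Y,V)\\&=\big[H(Y)-\bar H(Y)\big]+I(U_0;U_{<0},\mathbf Y|W_0,Y_0,V_0).\end{aligned}\tag{14}$$
Both terms are nonnegative. $\blacksquare$

For the next two proofs, the code is strictly causal, $\Delta=0$ and $U-(Y,V)-X$. This Markov chain holds automatically in case (a). By (14), the law of $U_i$ given $(U_{<i},\mathbf Y)$ is $\mathcal Q(\cdot|Y_i,V_i)$, which depends only on $\mathbf Y$. So the source symbols are independent given $\mathbf Y$, and
$$\mathbb P(U_0=u|U_{\ne0},\mathbf Y)=\mathcal Q(u|Y_0,V_0).\tag{15}$$

**Theorem III.1, part 3).** We must show that $\Psi=0$. Represent the channel by a random map $\Theta:\mathcal X\to\mathcal Y$ with $\Theta(x)\sim\mathcal T(\cdot|x)$. For an erasure channel, take $\Theta$ to be either the identity or the constant erasure.

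Given the regime, draw independent maps $\Theta_i$, each from the law of $\Theta$ conditioned on $\Theta(X_i)=Y_i$. Then $Y_i=\Theta_i(X_i)$, and $(U_i,\Theta_i)$ is independent of $(U_{<i},Y_{<i},\Theta_{<i})$. Put
$$G=(U_{\ne0},Y_{\le0},\Theta_{>0}).$$
By strict causality, $U_0$ is independent of $G$. Also, $(X_0,Y_0)$ is a function of $G$. Running the encoder and the channel forward computes $\mathbf Y$ from $(U_0,G)$. Hence $V_0=Z(U_0)$ for a map $Z$ determined by $G$, and $Z-(X_0,Y_0)-U_0$.

In case (a), the conditional law of each $\Theta_i$ depends only on $\mathbf Y$, because $X_i$ does. In case (b), $\Theta_i$ is a function of $Y_i$. In both cases, the maps are independent of the source given $\mathbf Y$. So (15) yields
$$\mathbb P(U_0=u|G,\mathbf Y)=\mathcal Q(u|Y_0,V_0).$$
Therefore $I(U_0;Z|X_0,Y_0,V_0)=0$, and $\Psi=0$. $\blacksquare$

**Theorem III.2, part 1) and necessity in part 2).** Let $X_i(u)$ be the input computed by the encoder when $U_0$ is replaced by $u$ and all its other arguments are kept. Bayes' rule gives
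$$\mathbb P(U_0=u|U_{<0},U_1^j,Y_{\le j})\ \propto\ \mathcal P_{\mathsf u}(u)\prod_{i=1}^j\mathcal T\big(Y_i|X_i(u)\big).$$
By martingale convergence and (15), these posteriors tend almost surely to $\mathcal Q(u|Y_0,V_0)$.

Suppose that both terms in (6) are positive. The event $(Y_0,V_0)=(y,v)$ then has positive probability. Since $U$ is independent of $Y$, almost surely on this event
$$\prod_{i=1}^j\frac{\mathcal T(Y_i|X_i(u'))}{\mathcal T(Y_i|X_i(u))}\ \longrightarrow\ \frac{\mathcal Q(v|u',y)}{\mathcal Q(v|u,y)}\in(0,\infty).$$
No numerator or denominator vanishes, since a posterior that reaches zero stays there. The factors must tend to 1. They belong to a finite set, so all but finitely many equal 1. The limit is thus a finite product of generators of $\Gamma$. Applying this to $\mathcal Q_\eta$ proves necessity in part 2). $\blacksquare$

**Theorem IV.1.** Let $B=Y_{\ne0}$. Without feedback, $Y_0$ has law $\mathcal T(\cdot|X_0)$ given $(\mathbf U,B)$. By hypothesis, $X_0=\chi(Y_0,B)$ for some function $\chi$.

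Suppose that two inputs $x\ne x'$ both have positive probability given $B$. A common possible output $y$ then forces $\chi(y,B)$ to equal both $x$ and $x'$. This is impossible, so $X_0$ is almost surely a function of $B$. It follows that $I(B;Y_0)\ge I(X;Y)>0$. The outputs are not i.i.d., and $\bar H(Y)<H(Y)$.

Let $W_2$ be the map from $Y_0$ to $V_0$ determined by $B$. It satisfies both Markov chains in the definition of $\Delta_0$. Pinsker's formula gives
$$I(U_0;W_2|X_0)\le I(U_0;U_{<0},\mathbf Y)=\bar H(Y)-H(Y|X)<I(X;Y).$$
Thus $\Delta_0>0$. $\blacksquare$
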